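\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Hol}{\mathcal{C}^{s,\mathcal{K}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Minimax rates for smoothed sparse-penalized deep neural networks under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study regression and classification from a $\psi$-weakly dependent process whose coefficients decay like $r^{-\gamma}$. The bounds stated so far for deep networks under this type of dependence are slower than $n^{-1/2}$. We prove an oracle inequality with a fast remainder for a sparse-penalized network that is smoothed by interpolation on a grid. When the design density is bounded above and below, this estimator is minimax on H\"older balls, up to logarithms, for every $\gamma>0$. The rate $n^{-2s/(2s+d)}$ of independent data is attainable exactly when $\gamma\ge1+2/d$, which includes the whole range $\gamma>3$ considered by Kengne and Wade. We also show that their oracle inequality for the unsmoothed estimator does not hold as stated: the risk of that estimator can decay only logarithmically, even when the regression function is zero.

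\section{Introduction}
The statistical theory of deep neural networks (DNNs) is well developed for independent data. Sparse networks reach minimax rates up to logarithms \cite{SH}, and so do networks fitted with a clipped $L_1$ penalty \cite{OK}. Comparable results exist under exponential mixing \cite{KFK,KWmix,HLMH}, for Markov chains \cite{AK}, under physical dependence \cite{BKL}, and for processes that obey a Bernstein inequality \cite{KWgen}. Polynomial $\beta$-mixing is treated in \cite{Brown,DM}.

Let $Z_t=(X_t,Y_t)$, $1\le t\le n$, be observations of a stationary process with values in $[0,1]^d\times\R$. The sparse-penalized DNN (SPDNN) estimator minimizes, over a class $\cH_n$ of networks with parameter vectors $\theta(h)$, the criterion
\begin{equation}\label{old}
\frac1n\sum_{t=1}^n(Y_t-h(X_t))^2+J_n(h),\qquad
J_n(h)=\lambda_n\|\theta(h)\|_{\mathrm{clip},\tau_n}=\lambda_n\sum_j\Big(\frac{|\theta_j(h)|}{\tau_n}\wedge1\Big).
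\end{equation}
Kengne and Wade \cite{KW} studied it under the $\psi$-weak dependence of Doukhan and Louhichi \cite{DL}, with coefficients $\mathcal O(r^{-\gamma})$, $\gamma>3$. This condition only controls covariances of Lipschitz functions, and it covers many non-mixing processes. Their main result \cite[Theorem 4.1]{KW} is an oracle inequality with a remainder of order $n^{-\nu_6}$, $\nu_6<1/2$. For $s$-H\"older targets it gives at best $n^{-2s/(4s+d)}$, against $n^{-2s/(2s+d)}$ for independent data \cite{Stone}. The later papers \cite{KWloss,KWrob} treat other losses under $\psi$-weak dependence with superpolynomial decay, and their rates also remain slower than $n^{-1/2}$.

For kernel estimators, the rates of independent data are known under further conditions \cite{ABD,RW}. For example, \cite{RW} obtains them for pointwise density estimation under $\eta$-dependence when $\gamma>\max\{1+2/d+(d+1)/s,\,2+1/d\}$. We know of no minimax lower bound that identifies how much decay is needed.

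In this paper the network in (\ref{old}) is replaced by its interpolant on a grid, and the penalty is unchanged. We obtain the following results.
\begin{itemize}
\item[(i)] \textbf{An oracle inequality with a fast remainder}. It holds for $\theta$-, $\eta$-, $\kappa$- and $\lambda$-dependence and for every design. It needs neither joint densities for $(X_0,X_r)$ nor martingale structure in the errors.
\item[(ii)] \textbf{The minimax rate for every $\gamma>0$}. For a design density bounded above and below, the minimax squared error on a H\"older ball is $n^{-\alpha}$ up to logarithms, where
\begin{equation}\label{alpha}
\alpha=\frac{2s}{2s+d}\ \text{ if }\gamma\ge1+\frac2d,\qquad
\alpha=\frac{2s\gamma}{2s\gamma+d+2}\ \text{ if }1\le\gamma\le1+\frac2d,\qquad
\alpha=\frac{2s\gamma}{2s+d+2}\ \text{ if }\gamma\le1.
\end{equation}
The minimax excess misclassification risk is $n^{-\alpha/2}$ up to logarithms. The estimator attains both rates.
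\item[(iii)] \textbf{Necessity of a modification}. We give a counterexample to \cite[Theorem 4.1]{KW}, and we show that no estimator satisfies an inequality of that form uniformly over the model.
\end{itemize}

Section \ref{s2} contains the assumptions and Section \ref{s3} defines the estimator. Regression is treated in Section \ref{s4} and classification in Section \ref{s5}. All proofs are in Section \ref{s6}.

\section{Notations and assumptions}\label{s2}
We write $|\cdot|_p$ for the $\ell^p$ norm and $\|\cdot\|_\infty$ for the supremum norm of a function. Lipschitz constants refer to $|\cdot|_1$, in the domain and in the range. Let $s>0$ and let $\underline s$ be the largest integer smaller than $s$. The ball $\Hol$ consists of the functions on $[0,1]^d$ for which the supremum norms of the derivatives of order at most $\underline s$, and the $(s-\underline s)$-H\"older seminorms of those of order $\underline s$, add up to at most $\mathcal K$.

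\begin{Def}[\cite{DL,Ded}]
The process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent with coefficients $(\epsilon(r))_{r\ge1}$ if
\[|\cov(g_1(Z_{t_1},\dots,Z_{t_u}),g_2(Z_{t'_1},\dots,Z_{t'_v}))|\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r)\]
whenever $\min_jt'_j-\max_it_i\ge r$ and $g_1,g_2$ are Lipschitz and bounded by one. The choices
\[\psi(l_1,l_2,u,v)=vl_2,\qquad ul_1+vl_2,\qquad uvl_1l_2,\qquad ul_1+vl_2+uvl_1l_2\]
define $\theta$-, $\eta$-, $\kappa$- and $\lambda$-dependence respectively.
\end{Def}

By rescaling, each of the four conditions implies, for all bounded Lipschitz $g_1,g_2$,
\begin{equation}\label{wd}
|\cov(g_1,g_2)|\le\big(\|g_1\|_\infty+u\lip(g_1)\big)\big(\|g_2\|_\infty+v\lip(g_2)\big)\epsilon(r).
\end{equation}
Our upper bounds use only (\ref{wd}). In \cite{KW} the test functions are normalized by $\lip(g_i)\le1$ instead. That version implies (\ref{wd}) with $3\epsilon(r)$ in place of $\epsilon(r)$, and it defines the same $\kappa$-dependence.

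We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The activation function $\sigma$ is Lipschitz.
\item[\textbf{(A2)}] The function $h^*(x)=\E[Y_0\mid X_0=x]$ satisfies $\|h^*\|_\infty\le H^*$, and $\E e^{t(Y_0-h^*(X_0))}\le e^{t^2\rho^2/2}$ for all $t\in\R$, where $H^*,\rho>0$.
\item[\textbf{(A3)}] The process is stationary, ergodic and $\psi$-weakly dependent for one of the four choices above, with $\epsilon(r)\le Ar^{-\gamma}$ for some $A,\gamma>0$.
\item[\textbf{(A4)}] $X_0$ has a density on $[0,1]^d$ with values in $[1/p_0,p_0]$, for some $p_0\ge1$.
\end{itemize}
Assumption (A4) is in force only where it is mentioned. Throughout, $n\ge8$. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the model and of the network class. They never depend on $n$, on the tuning parameters $m,q,\lambda_n,\tau_n$, or otherwise on the process.

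\section{Deep neural networks}\label{s3}
A network of depth $L$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ from $[0,1]^d$ to $\R$, where the $A_j$ are affine and $\sigma$ acts coordinatewise. The vector $\theta(h)$ lists the coefficients of the $A_j$, and $\|\theta(h)\|_0$ counts the nonzero ones. Let $\cH_n=\cH_\sigma(L_n,N_n,B_n,F)$ be the class of networks with depth at most $L_n$, hidden widths at most $N_n$, $|\theta(h)|_\infty\le B_n$ and $\|h\|_\infty\le F$. We fix $F>0$ and always assume
\begin{equation}\label{arch}
1\le L_n\le C\log n,\qquad 1\le N_n,B_n\le n^C,\qquad 0<\tau_n\le\frac1{n(L_n+1)\varpi_n^{L_n+1}},
\end{equation}
where $\varpi_n=(1+\lip(\sigma)+|\sigma(0)|)(N_n+d)B_n$.

Fix an integer $k\ge1$. For $m\ge1$, divide $[0,1]^d$ into $m^d$ equal cubes. Let $\mathcal S_{m,k}$ be the space of continuous functions that are, on each cube, polynomials of degree at most $k$ in each variable. Let $(x_i)$ be the grid of step $1/(km)$ and $(\phi_i)$ the Lagrange basis of $\mathcal S_{m,k}$, so that $\phi_i(x_j)=\ind_{i=j}$. Put
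\[I_mh=\sum_ih(x_i)\phi_i.\]
The following standard facts are obtained by scaling each cube to the unit cube. The function $\phi_i$ is bounded by $C$, is $Cm$-Lipschitz, and vanishes outside the cubes that contain $x_i$. Moreover, for $f\in\mathcal S_{m,k}$ and for $g\in\Hol$ with $s\le k+1$,
\begin{equation}\label{fe}
\sum_if(x_i)^2\le Cm^d\int f^2,\qquad \|I_mh-g\|_\infty\le C\big(\|h-g\|_\infty+m^{-s}\big).
\end{equation}
The first bound is the equivalence of norms on a space of polynomials. The second holds because $I_m$ is bounded and reproduces Taylor polynomials.

The \emph{smoothed SPDNN estimator} is
\begin{equation}\label{new}
\widehat f_n=I_m\widehat h_n,\qquad
\widehat h_n\in\argmin_{h\in\cH_n}\Big[\frac1n\sum_{t=1}^n\big(Y_t-I_mh(X_t)\big)^2+J_n(h)\Big].
\end{equation}
A measurable minimizer exists by compactness and continuity. Computing $I_mh(x)$ takes $(k+1)^d$ evaluations of the network, whatever the value of $m$.

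\section{Nonparametric regression}\label{s4}
Let $\cR(f)=\int(f-h^*)^2dP_{X_0}$ be the $L_2$ error, and set
\[\bar\epsilon(q)=\sum_{j\ge1}\epsilon(jq),\qquad
\mathcal U_n(m)=\Big(\frac{m^{d+2/\gamma}}n\Big)^{\frac\gamma{\gamma+1}},\qquad
\mathcal V_n(m)=\max\Big\{\frac{m^d}n,\frac{m^{(d+2)/\gamma}}n,\frac{m^{d+2}}{n^\gamma}\Big\}.\]
For $\gamma>1$ we have $\bar\epsilon(q)\le Cq^{-\gamma}$. Our first result is the oracle inequality.

\begin{thm}\label{t1}
Assume (A1)--(A3). There are constants $C_0,C$ such that, for all integers $m\ge1$ and $1\le q\le n$ and all $\lambda_n\ge C_0q(\log n)^3/n$,
\begin{equation}\label{oracle}
\E\,\cR(\widehat f_n)\le2\inf_{h\in\cH_n}\big\{\cR(I_mh)+\lambda_n\|\theta(h)\|_{\mathrm{clip},\tau_n}\big\}+C(\log n)^2\Big(\frac qn+\Xi_n\Big),
\end{equation}
where one may take
\begin{itemize}
\item[(a)] $\Xi_n=\min\{\mathcal U_n(m),\,(m^{d+2}\bar\epsilon(q))^{2/5}\}$ for every design, if $\gamma>1$;
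\item[(b)] $\Xi_n=\min\{\mathcal V_n(m),\,m^{d+2}\bar\epsilon(q)\}$ under (A4), for every $\gamma>0$.
\end{itemize}
\end{thm}

To derive rates we use an approximation condition similar to that of \cite[Theorem 4.2]{KW}, but in the supremum norm. For some $\kappa>0$ and $\nu\ge0$, and every $\varepsilon\in[n^{-1/(2+\kappa)},1/2]$,
\begin{equation}\label{app}
\text{there is }h\in\cH_n\text{ with }\|h-h^*\|_\infty\le\varepsilon\text{ and }\|\theta(h)\|_0\le C\varepsilon^{-\kappa}(\log n)^\nu.
\end{equation}
By \cite[Theorem 5]{SH}, every element of $\Hol$ is within $\varepsilon$ of a ReLU network of depth $\mathcal O(\log(1/\varepsilon))$ and width $\mathcal O(\varepsilon^{-d/s})$, with $\mathcal O(\varepsilon^{-d/s}\log(1/\varepsilon))$ nonzero parameters, all bounded by one. Hence, for large $n$, (\ref{app}) holds on $\Hol$ with $\kappa=d/s$ and $\nu=1$, provided that
\begin{equation}\label{relu}
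\sigma(x)=\max(x,0),\qquad F\ge\mathcal K+1,\qquad N_n\ge n,\qquad L_n\ge L_0\log n\ \text{ with $L_0$ large enough}.
\end{equation}

Let $\mathcal P$ be the set of processes that satisfy (A2)--(A4) with fixed constants and have $h^*\in\Hol$. The next theorem determines the minimax rate over $\mathcal P$.

\begin{thm}\label{t2}
Let $\gamma>0$ and $0<s\le k+1$, let $\alpha$ be given by (\ref{alpha}), and assume (\ref{relu}). The following hold for $n$ large enough.
\begin{itemize}
\item[(i)] With $m=\lfloor n^{\alpha/(2s)}\rfloor$ and $\lambda_n=C_0(\log n)^3/n$,
\[\frac{c\,n^{-\alpha}}{\log n}\le\inf_{\widetilde f}\sup_{\mathcal P}\E\,\cR(\widetilde f)\le\sup_{\mathcal P}\E\,\cR(\widehat f_n)\le Cn^{-\alpha}(\log n)^4,\]
where the infimum is over all estimators. The lower bound already holds for $\kappa$-dependent processes with i.i.d.\ uniform inputs and with a Gaussian error $Y_t-h^*(X_t)$ independent of $X_t$.
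\item[(ii)] Let $\gamma\ge1+2/d$ and $\lambda_n=(\log n)^4/n$. Add $\lambda_nm^d$ to the criterion in (\ref{new}), and minimize also over the powers of two $m$ with $m^d\le n$. The resulting estimator does not use $s$, $A$ or $\gamma$. Uniformly on $\mathcal P$, its error is at most $Cn^{-2s/(2s+d)}(\log n)^5$ with probability at least $1-C/\log n$.
\end{itemize}
\end{thm}

On a full H\"older ball the grid already controls the variance. The sparse penalty becomes useful when the target has more structure, so that (\ref{app}) holds with $\kappa<d/s$. The following theorem covers this case, and also arbitrary designs.

\begin{thm}\label{t3}
Assume (A1)--(A3) with $\gamma>1$, condition (\ref{app}), and $h^*\in\Hol$ with $s\le k+1$. The following hold for $n$ large enough.
\begin{itemize}
\item[(i)] For suitable $m$ and $\lambda_n$,
\[\E\,\cR(\widehat f_n)\le Cn^{-2/(2+\kappa+\mu/\gamma)}(\log n)^{\nu+3}.\]
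One may take $\mu=5+(d+2)/s$ for every design, and $\mu=2+(d+2)/s$ under (A4). If $\kappa=d/s$, one may take $\mu=2+2/s$ for every design.
\item[(ii)] Suppose that $\epsilon(r)\le C\exp(-cr^\varrho)$ for some $\varrho>0$. With $m=\lceil n^{\log n}\rceil$ and $\lambda_n=2C_0(\log n)^{3+3/\varrho}/n$, for every design,
\[\E\,\cR(\widehat f_n)\le Cn^{-2/(2+\kappa)}(\log n)^{\nu+3+3/\varrho}.\]
\end{itemize}
\end{thm}

\begin{rmrk}\rm
Since $1+2/d\le3$, Theorem \ref{t2} gives the exponent $2s/(2s+d)$ for all $s$ and $d$ when $\gamma>3$, in place of the exponent $2s/(4s+d)$ stated in \cite{KW}. Without (A4), Theorem \ref{t3}(i) exceeds that exponent when $s>1/(\gamma-1)$, in particular for all $s\ge1/2$. Theorem \ref{t3}(ii) gives, up to logarithms and without knowledge of $\kappa$, the rate known for independent data \cite{OK}. It applies for instance to the composition classes of \cite{SH}.
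\end{rmrk}

The last result of this section explains why the smoothing, the dependence of the remainder on $m$, and an assumption on the design are needed.

\begin{prop}\label{p}
Let $\gamma>0$ and $\sigma(x)=\max(x,0)$.
\begin{itemize}
\item[(i)] There is a single process satisfying (A3) for all four choices of $\psi$, with $X_t$ i.i.d.\ uniform and $Y_t$ a symmetric sign independent of $X_t$ (so $h^*=0$), which has the following property. Suppose that $N_n\ge3$, $B_n\ge8$, $L_n\ge L_0\log n$ with $L_0$ large, and $\lambda_n$ is of order $n^{-\nu_4}(\log n)^{\nu_3}$ with $0<\nu_4<1$. Then every minimizer $\widetilde h_n$ of (\ref{old}) satisfies $\E\,\cR(\widetilde h_n)\ge c/(\log n)^2$ for all large $n$.
\item[(ii)] Let $m=2^l\le n^{\gamma/2}$. There are two processes satisfying (A2)--(A4), whose regression functions are ReLU networks with $\mathcal O(l+1)$ parameters and satisfy $I_{4m}h^*=h^*$, such that every estimator has risk at least $c\,m^{2/\gamma}/(n\log n)$ under one of them.
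\item[(iii)] If (A4) is removed from the definition of $\mathcal P$, the minimax risk is at least $c\,n^{-\gamma/(\gamma+1)}$, for every $s$.
\end{itemize}
\end{prop}

\begin{rmrk}\rm
For $h^*=0$, \cite[Theorem 4.1]{KW} asserts a polynomially small risk, so part (i) contradicts it. The proof in \cite{KW} uses one deviation inequality, with the same constants, for all networks. However, the dependence coefficients of the loss process grow with the Lipschitz constant of the network, which can be exponential in the depth. Part (ii), with $m$ of order $n^{\gamma/2}$, shows that no other estimator satisfies that inequality uniformly. Part (iii) shows that the power of $n$ in $\mathcal U_n(m)$ is optimal.
\end{rmrk}

\begin{rmrk}\rm
Two questions are left open. We do not claim that the values of $\mu$ in Theorem \ref{t3}(i) are optimal. Also, for $\gamma<1+2/d$ our lower bound concerns $\kappa$- and $\lambda$-dependence, and faster rates may be possible under $\theta$- or $\eta$-dependence alone. For $\gamma\ge1+2/d$, Theorem \ref{t2} is sharp for each of the four conditions.
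\end{rmrk}

\section{Binary time series classification}\label{s5}
Let $Y_t\in\{-1,1\}$, so that $h^*(x)=2P(Y_0=1\mid X_0=x)-1$. By Hoeffding's lemma, (A2) holds with $H^*=\rho=1$. We restrict attention to the margin-based loss $\ell(z)=(1-z)^2$. Since $\ell(yf(x))=(y-f(x))^2$, its excess risk is $\cR(f)$, and Theorem \ref{t1} is an oracle inequality for it. The excess misclassification risk of the rule $\mathrm{sign}(f)$ satisfies
\begin{equation}\label{cal}
\mathcal E(f)=\E\big[|h^*(X_0)|\ind_{\mathrm{sign}f(X_0)\ne\mathrm{sign}\,h^*(X_0)}\big]\le\cR(f)^{1/2}.
\end{equation}
Let $\mathcal Q$ be the set of processes with binary outputs that satisfy (A3) and (A4) and have $h^*\in\Hol$.

\begin{thm}\label{t4}
Under the conditions and with the tuning of Theorem \ref{t2}(i), for $n$ large enough,
\[c\,n^{-\alpha/2}\le\inf_{\widetilde f}\sup_{\mathcal Q}\E\,\mathcal E(\widetilde f)\le\sup_{\mathcal Q}\E\,\mathcal E(\widehat f_n)\le Cn^{-\alpha/2}(\log n)^2.\]
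\end{thm}

\section{Proofs of the main results}\label{s6}
\subsection{Two lemmas}
The first lemma extends (\ref{wd}) to vectors with no loss in the dimension. The use of Grothendieck's inequality for such a purpose is known for strongly mixing sequences \cite{DP}.

\begin{lem}\label{l1}
Let $G_1,G_2$ be $\R^p$-valued functions with $|G_i|_1\le C$ and $\lip(G_i)\le Cl_i$, where $l_i\ge1$. Let $\Sigma$ be the cross-covariance matrix of $G_1(Z_{t_1},\dots,Z_{t_u})$ and $G_2(Z_t)$, where $t-\max_it_i\ge r\ge1$. Then, for every positive semidefinite matrix $M$,
\[|\tr(M\Sigma)|\le C\|M\|_{\mathrm{op}}\,u\,l_1l_2\,\epsilon(r),\]
with a constant that does not depend on $p$.
\end{lem}
\begin{proof}
Grothendieck's inequality (see \cite{Pisier}) states that, for vectors $e_i,e'_j$ in the unit ball of a Hilbert space,
\[\Big|\sum_{i,j}\Sigma_{ij}\langle e_i,e'_j\rangle\Big|\le2\max_{\omega,\omega'\in\{-1,1\}^p}\sum_{i,j}\Sigma_{ij}\omega_i\omega'_j.\]
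The last sum is the covariance of $\langle\omega,G_1\rangle$ and $\langle\omega',G_2\rangle$, which is at most $Cul_1l_2\epsilon(r)$ by (\ref{wd}). Finally, $M$ is the Gram matrix of vectors whose squared norms are at most $\|M\|_{\mathrm{op}}$.
\end{proof}

The second lemma is a form of the usual discretization of sparse networks \cite{SH,OK}.

\begin{lem}\label{l2}
There is a finite set $\mathcal N$ of networks bounded by $F+1$ such that
\[\sum_{h'\in\mathcal N}\exp\big(-C_1(\log n)^2\|\theta(h')\|_0\big)\le C\log n\]
for some constant $C_1$, and such that each $h\in\cH_n$ has an $h'\in\mathcal N$ with $\|h-h'\|_\infty\le1/n$ and $\|\theta(h')\|_0\le\|\theta(h)\|_{\mathrm{clip},\tau_n}$.
\end{lem}
\begin{proof}
Pad all hidden layers to the maximal width with zero parameters. Let $\delta$ be the upper bound on $\tau_n$ in (\ref{arch}). Obtain $h'$ from $h$ by rounding each parameter towards zero to a multiple of $\delta$, and let $\mathcal N$ be the set of all such $h'$. A parameter remains nonzero only if its modulus is at least $\delta\ge\tau_n$. This gives the bound on $\|\theta(h')\|_0$.

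By induction, the outputs of layer $j$ of both networks are bounded by $\varpi_n^j$, and their largest difference $\delta_j$ satisfies $\delta_j\le\varpi_n\delta_{j-1}+\varpi_n^j\delta$. Thus $\delta_j\le j\varpi_n^j\delta$ and $\|h-h'\|_\infty\le1/n$. For each depth there are at most $n^C$ parameters, so at most $(2n^CB_n/\delta)^S\le\exp(CS(\log n)^2)$ elements of $\mathcal N$ have $S$ nonzero ones. Sum over $S$ and over the depth.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
The risk is bounded by a constant. It is therefore enough to prove (\ref{oracle}) for each of the four quantities in the definition of $\Xi_n$ when that quantity is at most one.

\medskip\noindent\textbf{Step 1: linearization.}
Let $K_n=1+H^*+2\rho\sqrt{\log n}$, and let $y^\bot$ be the projection of $y$ on $[-K_n,K_n]$. Let $(\chi_i)$ be the Lagrange basis of $\mathcal S_{m,2k}$, and define
\[\Phi(x,y)=\big(\chi_i(x),\ \chi_i(x)y^\bot/K_n\big)_i.\]
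This vector has at most $Cm^d$ coordinates, of which at most $C$ are nonzero at any point. Hence $|\Phi|_1\le C$ and $\lip(\Phi)\le Cm$.

Fix $h_0\in\cH_n$ and put $f_0=I_mh_0$. For $\|h\|_\infty\le F+1$, put $f_h=I_mh$ and $D_h=\int(f_h-f_0)^2dP_{X_0}$. Both $f_h^2-f_0^2$ and $-2K_n(f_h-f_0)$ belong to $\mathcal S_{m,2k}$. Their values on the grid of that space form a vector $c_h$ such that
\[\langle c_h,\Phi(x,y)\rangle=(y^\bot-f_h(x))^2-(y^\bot-f_0(x))^2.\]
Both functions are bounded pointwise by $CK_n|f_h-f_0|$. Together with (\ref{fe}), this gives
\begin{equation}\label{ch}
|c_h|_\infty\le CK_n,\qquad\E\langle c_h,\Phi(Z_0)\rangle^2\le CK_n^2D_h,\qquad\text{and, under (A4),}\quad|c_h|_2^2\le CK_n^2m^dD_h.
\end{equation}

Set
\[\xi=\E\Phi(Z_0)-\frac1n\sum_{t=1}^n\Phi(Z_t),\qquad E_n=\E|Y_0-Y_0^\bot|+\frac1n\sum_{t=1}^n|Y_t-Y_t^\bot|.\]
The sub-Gaussian tail bound gives $\E E_n\le C/n$. Comparing the criterion (\ref{new}) at $\widehat h_n$ and at $h_0$, we get
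\begin{equation}\label{basic}
\cR(\widehat f_n)\le\cR(f_0)+J_n(h_0)-J_n(\widehat h_n)+\langle c_{\widehat h_n},\xi\rangle+CE_n.
\end{equation}
Define the convex function
\[W(x)=\sup_{h\in\cH_n}\{\langle c_h,x\rangle-D_h/6-J_n(h)\}.\]
Since $D_h\le2\cR(f_h)+2\cR(f_0)$, inequality (\ref{basic}) yields
\[\cR(\widehat f_n)\le2\cR(f_0)+\tfrac32\big(J_n(h_0)+W(\xi)+CE_n\big).\]
It remains to bound $\E W(\xi)$ uniformly in $h_0$. Let $\Sigma_r$ be the cross-covariance matrix of $\Phi(Z_0)$ and $\Phi(Z_r)$.

\medskip\noindent\textbf{Step 2: the bound $\mathcal V_n(m)$ under (A4).}
By (\ref{ch}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{lin}
\langle c_h,\xi\rangle-D_h/6\le CK_n^2m^d|\xi|_2^2.
\end{equation}
Lemma \ref{l1} gives $\tr\,\Sigma_r\le Cm^2r^{-\gamma}$. For $1\le r\le r_0:=m^{(d+2)/\gamma}$ we improve on this by testing the dependence on a coarser grid. We have
\[\tr\,\Sigma_r\le\E\langle\Phi(Z_0),\Phi(Z_r)\rangle\le CP(|X_0-X_r|_\infty\le2/m).\]
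Let $l=\lfloor r^{\gamma/(d+2)}\rfloor\le m$ and divide $[0,1]^d$ into cubes $Q$ of side $1/l$. Put $g_Q(x)=(1-l\,\mathrm{dist}_\infty(x,Q)/3)_+$. At most $C$ of these functions are nonzero at any point, each is $l$-Lipschitz, and $\E g_Q(X_0)\le Cl^{-d}$ by (A4). If $|x-x'|_\infty\le2/m$, then $\sum_Qg_Q(x)g_Q(x')\ge1/3$. Applying Lemma \ref{l1} to the vector $(g_Q)_Q$, we obtain
\[P(|X_0-X_r|_\infty\le2/m)\le3\sum_Q(\E g_Q(X_0))^2+Cl^2r^{-\gamma}\le Cr^{-\gamma d/(d+2)}.\]
Hence, for all $r\ge1$,
\[\tr\,\Sigma_r\le Ca_r,\qquad a_r=\min\{m^2r^{-\gamma},r^{-\gamma d/(d+2)}\}.\]
Also $\tr\,\Sigma_0\le C=Ca_1$. The function $r\mapsto ra_r$ is a power of $r$ on each side of $r_0$, so its maximum on $[1,n]$ is attained at $1$, $r_0$ or $n$. This maximum is at most $\max\{1,r_0m^{-d},m^2n^{1-\gamma}\}=nm^{-d}\mathcal V_n(m)$. Therefore
\begin{equation}\label{var}
K_n^2m^d\,\E|\xi|_2^2\le CK_n^2\frac{m^d}n\sum_{r=1}^na_r\le C(\log n)^2\mathcal V_n(m),
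\end{equation}
which bounds $\E W(\xi)$ as required.

\medskip\noindent\textbf{Step 3: the bound $\mathcal U_n(m)$.}
Let $\eta=\mathcal U_n(m)\le1$ and $M=(\Sigma_0+\eta m^{-d}\mathrm{Id})^{-1}$. By (\ref{ch}), $\langle c_h,M^{-1}c_h\rangle\le CK_n^2(D_h+\eta)$, and so
\[W(\xi)\le\eta/6+CK_n^2\langle\xi,M\xi\rangle.\]
The Cauchy--Schwarz inequality gives $|\tr(M\Sigma_r)|\le\tr(M\Sigma_0)\le Cm^d$. For $r\ge1$, Lemma \ref{l1} gives $|\tr(M\Sigma_r)|\le Cm^{d+2}r^{-\gamma}/\eta$. As $\gamma>1$,
\[\E\langle\xi,M\xi\rangle\le\frac{Cm^d}n\sum_{r\ge1}\min\Big\{1,\frac{m^2}{\eta r^\gamma}\Big\}\le\frac{Cm^d}n\Big(\frac{m^2}\eta\Big)^{1/\gamma}=C\eta.\]
Thus $\E W(\xi)\le CK_n^2\,\mathcal U_n(m)$.

\medskip\noindent\textbf{Step 4: random rounding.}
We turn to the two bounds that use the penalty. The vector $\xi$ is a convex combination of the analogous averages over the $q$ residue classes modulo $q$. By convexity of $W$ and stationarity, it suffices to treat the average over $Z_q,Z_{2q},\dots,Z_{n'q}$, where $n'\ge n/(2q)$.

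Condition (\ref{wd}) says nothing directly about conditional expectations, because they need not be Lipschitz functions of the past. We get around this by rounding the vectors $\Phi(Z_{tq})$ at random. Discretization plays a related role in the coupling of strongly mixing variables \cite{Bradley}.

Let $\varsigma\in(0,1]$, and let the $U_{t,i}$ be i.i.d.\ uniform on $[0,1)$ and independent of $Z=(Z_t)$. Put
\[\Psi_{t,i}=\varsigma\lfloor\Phi_i(Z_{tq})/\varsigma+U_{t,i}\rfloor,\qquad\xi'=\E\Psi_1-\frac1{n'}\sum_{t=1}^{n'}\Psi_t.\]
Then $\E[\Psi_t\mid Z]=\Phi(Z_{tq})$, so by Jensen's inequality it suffices to bound $\E W(\xi')$. Zero coordinates remain zero, so $|\Psi_t|_1\le C$. The conditional variance of $\Psi_{t,i}$ is $\mathsf v(\Phi_i(Z_{tq}))$, where $\mathsf v(x)=\varsigma^2\{x/\varsigma\}(1-\{x/\varsigma\})$ and $\{\cdot\}$ is the fractional part. The function $\mathsf v$ is $1$-Lipschitz, is bounded by $\varsigma^2$, and vanishes at zero.

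Write $i\sim j$ if $\Phi_i\Phi_j$ is not identically zero. Each $i$ is related to at most $C$ indices $j$. Let $\E_{t-1}$ denote conditional expectation given $\Psi_1,\dots,\Psi_{t-1}$, and define
\[\Theta_t=\big(\Psi_t,(\Psi_{t,i}\Psi_{t,j})_{i\sim j}\big),\qquad\Delta_t=\E_{t-1}\Theta_t-\E\Theta_t,\qquad\bar\Delta=\frac1{n'}\sum_{t=1}^{n'}\Delta_t.\]
We claim that
\begin{equation}\label{pred}
\E|\bar\Delta|_2^2\le Cm^2\bar\epsilon(q)/\varsigma.
\end{equation}

Indeed, $\Delta_1=0$. For $2\le t\le t'$, the centered vector $\Delta_t$ is a function of $\Psi_1,\dots,\Psi_{t-1}$, which we may take to satisfy $|\Delta_t|_1\le C$ everywhere. The tower property and conditional independence given $Z$ show that
\[\E\langle\Delta_t,\Delta_{t'}\rangle=\E\langle\Delta_t,\Theta_{t'}\rangle=\tr\,\cov\big(\E[\Delta_t\mid Z],\E[\Theta_{t'}\mid Z]\big).\]
If two sequences $(z_j)$ and $(z'_j)$ are rounded with the same uniform variables, the results differ with probability at most $\sum_j|\Phi(z_j)-\Phi(z'_j)|_1/\varsigma$. Hence $\E[\Delta_t\mid Z]$ is a $(Cm/\varsigma)$-Lipschitz function of $(Z_q,\dots,Z_{(t-1)q})$. The coordinates of $\E[\Theta_{t'}\mid Z]$ are $\Phi_i$ and $\Phi_i\Phi_j+\ind_{i=j}\mathsf v(\Phi_i)$, evaluated at $Z_{t'q}$, so this vector is a $Cm$-Lipschitz function of $Z_{t'q}$. Lemma \ref{l1} now gives
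\[|\E\langle\Delta_t,\Delta_{t'}\rangle|\le Cn'm^2\epsilon((t'-t+1)q)/\varsigma.\]
Summing over $t,t'$ and dividing by $n'^2$ proves (\ref{pred}).

\medskip\noindent\textbf{Step 5: the martingale part.}
Let $\beta=\beta_0/K_n^2$, where $\beta_0$ is a small constant. Put $x_t(h)=\langle c_h,\Psi_t\rangle$ and
\[\Gamma(h)=\frac1{n'}\sum_{t=1}^{n'}\Big(\E_{t-1}\big[x_t(h)-\beta x_t(h)^2\big]-x_t(h)\Big).\]
We have $\beta|x_t(h)|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Successive conditioning therefore gives $\E e^{\beta n'\Gamma(h)}\le1$. By Jensen's inequality and Lemma \ref{l2},
\[\E\max_{h'\in\mathcal N}\Big\{\Gamma(h')-\frac{C_1(\log n)^2}{\beta n'}\|\theta(h')\|_0\Big\}\le\frac{\log(C\log n)}{\beta n'}.\]
If $C_0$ is large enough, then $\lambda_n\ge C_1(\log n)^2/(\beta n')$. If $\|h-h'\|_\infty\le1/n$, then $|c_h-c_{h'}|_\infty\le CK_n/n$, and so $|\Gamma(h)-\Gamma(h')|\le CK_n/n$. Consequently,
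\begin{equation}\label{mart}
\E\sup_{h\in\cH_n}\{\Gamma(h)-J_n(h)\}\le Cq(\log n)^2/n.
\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.}
Denote the coordinates of $\bar\Delta$ by $\bar\Delta_i$ and $\bar\Delta_{ij}$. The definition of $\Gamma$ and the bound $\beta|c_h|_\infty\le1$ give
\begin{align}
\langle c_h,\xi'\rangle&=\Gamma(h)+\beta\E x_1(h)^2-\sum_ic_{h,i}\bar\Delta_i+\beta\sum_{i\sim j}c_{h,i}c_{h,j}\bar\Delta_{ij}\notag\\
&\le\Gamma(h)+\beta\E x_1(h)^2+C|c_h|_2|\bar\Delta|_2.\label{dec}
\end{align}
Moreover,
\[\E x_1(h)^2\le CK_n^2D_h+\varsigma^2\sum_ic_{h,i}^2P(\Phi_i(Z_0)\ne0).\]

Under (A4), take $\varsigma=1$. Since $P(\Phi_i(Z_0)\ne0)\le Cm^{-d}$, (\ref{ch}) gives $\beta\E x_1(h)^2\le D_h/12$ for $\beta_0$ small. The last term of (\ref{dec}) is at most $D_h/12+CK_n^2m^d|\bar\Delta|_2^2$. By (\ref{pred}) and (\ref{mart}),
\[\E W(\xi')\le Cq(\log n)^2/n+CK_n^2m^{d+2}\bar\epsilon(q).\]

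For an arbitrary design, use $\sum_iP(\Phi_i(Z_0)\ne0)\le C$. It gives $\beta\E x_1(h)^2\le D_h/6+C\varsigma^2$ for $\beta_0$ small. Also $|c_h|_2\le CK_nm^{d/2}$. Hence
\[\E W(\xi')\le Cq(\log n)^2/n+C\varsigma^2+CK_n\big(m^{d+2}\bar\epsilon(q)/\varsigma\big)^{1/2}.\]
Choose $\varsigma=(m^{d+2}\bar\epsilon(q))^{1/5}$, or let $\varsigma\to0$ if $\bar\epsilon(q)=0$. \qed

\subsection{A family of weakly dependent processes}
The lower bounds use errors that follow a fine spatial pattern whose signs change slowly in time. A \emph{refresh chain with lifetime $T\ge1$} is a stationary two-state Markov chain which, at each step, is redrawn from its marginal law with probability $1/T$ and otherwise stays where it is. Its correlation at lag $r$ is $(1-1/T)^r$. Let $G_1$ depend on the chain up to some time $t$, and let $G_2$ depend on it from time $t+r$ on. Conditioning on the states at these two times gives
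\begin{equation}\label{chain}
|\cov(G_1,G_2)|\le p(1-p)e^{-r/T}\,\mathrm{osc}(G_1)\,\mathrm{osc}(G_2),
\end{equation}
where $(p,1-p)$ is the marginal law and $\mathrm{osc}=\sup-\inf$. We shall also use $e^{-r/T}\le(\gamma T/r)^\gamma$.

\begin{lem}\label{l3}
Let $(\zeta_{t,j})_{t\in\Z}$, $j=1,2,\dots$, be finitely or countably many independent refresh chains on $\{-1,1\}$, with lifetimes $T_j$. Given these chains, let the $Z_t$ be independent, with laws given by a fixed kernel evaluated at $(\zeta_{t,j})_j$. Suppose that changing the sign of $\zeta_{t,j}$ moves this law by at most $\delta_j$ in the Wasserstein distance of order one. Then $(Z_t)$ is stationary and ergodic. It is $\kappa$-dependent with coefficients $\sum_j\delta_j^2e^{-r/T_j}$, and $\theta$-dependent with coefficients $\sum_j\delta_je^{-r/T_j}$.
\end{lem}
\begin{proof}
The process is a factor of the product of the chains and an i.i.d.\ sequence. This product is mixing in the sense of ergodic theory, which proves the first claim.

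Let $G_1,G_2$ be the conditional expectations of $g_1,g_2$ given all the chains. By conditional independence, $\cov(g_1,g_2)=\cov(G_1,G_2)$. Couple the observations one time at a time. This shows that changing the whole path of chain $j$ changes $G_1$ by at most $\min\{2\|g_1\|_\infty,u\lip(g_1)\delta_j\}$ and $G_2$ by at most $v\lip(g_2)\delta_j$.

Reveal the chains one after another, and let $G_{1,j},G_{2,j}$ be the martingale increments of $G_1,G_2$ at chain $j$. Then $\cov(G_1,G_2)=\sum_j\E[G_{1,j}G_{2,j}]$. Given the earlier chains, $G_{1,j}$ and $G_{2,j}$ are centered functions of the past and of the future of chain $j$ respectively, and their oscillations obey the two bounds above. Apply (\ref{chain}) and sum over $j$.
\end{proof}

Let $\pi_m$ be the map that reflects the first coordinate of $x$ about the midpoint of the interval $(i/m,(i+1)/m)$ containing it. It preserves Lebesgue measure and moves points by at most $1/m$. Suppose that the difference of two laws of $(X,Y)$ changes sign under $(x,y)\mapsto(\pi_mx,y)$. Then this map transports the positive part of the difference onto its negative part. Hence
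\begin{equation}\label{refl}
\text{the Wasserstein distance is at most }1/m\text{ times the total variation distance.}
\end{equation}

\subsection{Proof of Theorem \ref{t2}}\label{low}
\textbf{Upper bound in (i).}
The number $\alpha$ is the smallest of the three fractions in (\ref{alpha}), so $\mathcal V_n(m)\le n^{-\alpha}$. Take the network $h$ given by (\ref{app}) with $\varepsilon=n^{-\alpha/2}$. By (\ref{fe}), $\cR(I_mh)\le Cn^{-\alpha}$. Also $J_n(h)\le C\lambda_nm^d\log n\le Cn^{-\alpha}(\log n)^4$. Apply Theorem \ref{t1}(b) with $q=1$.

\medskip\noindent\textbf{Lower bound in (i).}
Let $m=\lfloor n^{\alpha/(2s)}\rfloor$ and let $Q_1,\dots,Q_{m^d}$ be the cubes of side $1/m$. Fix a nonzero smooth function, bounded by one, compactly supported in $(0,1)^d$, and odd under $\pi_1$. Let $w$ be equal on each $Q_j$ to this function with its argument rescaled to $Q_j$, so that $w\circ\pi_m=-w$. For $\omega\in\{-1,1\}^{m^d}$, put
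\[h_\omega=\vartheta\sum_j\omega_jw\ind_{Q_j}.\]
If $\vartheta\le cm^{-s}$, these functions belong to $\Hol$ and are bounded by $H^*$.

We use Assouad's lemma \cite[Chapter 2]{Tsy} in the following form. Suppose that the loss is a sum over the cubes, and that for any estimate the two losses on $Q_j$ corresponding to $\omega_j=\pm1$ add up to at least $d_j$. Suppose also that the laws of the sample are within $1/2$ in total variation whenever two vectors $\omega$ differ in one coordinate. Then the maximal risk is at least $\sum_jd_j/4$. For uniform inputs we may take $d_j=2\vartheta^2\int_{Q_j}w^2$, and the resulting bound is $c\vartheta^2$.

If $\gamma\ge1+2/d$, take i.i.d.\ observations with $N(0,\rho^2)$ errors and $\vartheta=cm^{-s}$. The Kullback divergence between neighbouring laws is at most $Cn\vartheta^2m^{-d}$. For $c$ small, Pinsker's inequality completes the argument.

Let now $\gamma<1+2/d$. For a small constant $a_0\in(0,1)$, set
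\[(T,a)=\begin{cases}\big(m^{(d+2)/\gamma},\ a_0\big)&\text{if }\gamma\ge1,\\[2pt]\big(n,\ a_0(m^{d+2}n^{-\gamma})^{1/2}\big)&\text{if }\gamma<1,\end{cases}\qquad b=\frac18\sqrt{T/n}.\]
In both cases,
\begin{equation}\label{par}
1\le T\le n,\qquad a\le1,\qquad a^2m^{-d-2}T^\gamma=a_0^2,\qquad ca_0m^{-s}\le ab\le a_0m^{-s}.
\end{equation}
Put $y_n=3\rho\sqrt{\log n}$ and $\vartheta=ab\rho^2/y_n$. With $\varphi$ the $N(0,\rho^2)$ density, define
\[p(x,y)=\tfrac12\big[\varphi(y-\vartheta w(x))+\varphi(y+\vartheta w(x))\big],\qquad S(x,y)=\tanh(\vartheta w(x)y/\rho^2).\]
Then $p\,(1\pm S)=\varphi(y\mp\vartheta w(x))$.

Under $\omega$, let the $\zeta_{\cdot,j}$ be independent refresh chains on $\{-1,1\}$ with lifetime $T$ and mean $b\omega_j$. Given them, let the $Z_t$ be independent, with density
\begin{equation}\label{dens}
p(x,y)\Big(1+\frac{\zeta_{t,j}}bS(x,y)\ind_{|y|\le y_n}+\omega_jS(x,y)\ind_{|y|>y_n}\Big),\qquad x\in Q_j.
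\end{equation}
This is nonnegative, because $|S|\le ab$ when $|y|\le y_n$. Since $p$ is even and $S$ is odd in $y$, its integral in $y$ equals one. Thus the $X_t$ are i.i.d.\ uniform. Averaging (\ref{dens}) over $\zeta_{t,j}$ gives $\varphi(y-h_\omega(x))$. So $Y_t-h_\omega(X_t)$ is $N(0,\rho^2)$ and independent of $X_t$.

Changing the sign of $\zeta_{t,j}$ changes (\ref{dens}) by $\pm2b^{-1}pS\ind_{|y|\le y_n}\ind_{Q_j}$. This function is odd under $\pi_m$, and its positive part has integral at most $am^{-d}$. By (\ref{refl}), Lemma \ref{l3} applies with $\delta_j=am^{-d-1}$. By (\ref{par}), the $\kappa$-coefficients are at most
\[a^2m^{-d-2}e^{-r/T}\le a_0^2\gamma^\gamma r^{-\gamma}.\]
All these processes therefore belong to $\mathcal P$ if $a_0$ is small.

Finally, let $\omega$ and $\omega'$ differ only in coordinate $j$. The refresh times have the same law under both. On $\{1,\dots,n\}$, chain $j$ uses on average at most $2n/T$ independent draws. Each draw contributes a Kullback divergence $b\log\frac{1+b}{1-b}\le4b^2$, so the total is at most $1/8$. By Pinsker's inequality, the two laws of the chains on $\{1,\dots,n\}$ are within $1/4$ in total variation. For identical chains, the two laws of each $Z_t$ are within
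\[\iint_{|y|>y_n}p\le2e^{-(y_n-\vartheta)^2/(2\rho^2)}\le2n^{-2}.\]
The laws of the sample are thus within $1/4+2/n\le1/2$. Assouad's lemma gives the lower bound $c\vartheta^2\ge cn^{-\alpha}/\log n$.

\medskip\noindent\textbf{Proof of (ii).}
Write $\xi_m$ for the vector $\xi$ at resolution $m$. If $\gamma\ge1+2/d$ and $m^d\le n$, then $\mathcal V_n(m)=m^d/n$. Apply Markov's inequality and (\ref{var}) to each of the $\mathcal O(\log n)$ admissible values of $m$. With probability at least $1-C/\log n$, we obtain $E_n\le\lambda_n$, and the right side of (\ref{lin}), evaluated at $\xi_m$, is at most $\lambda_nm^d$ for all these $m$.

Let $\widehat m$ be the selected resolution. Let $m_0$ be an admissible resolution of order $n^{1/(2s+d)}$, and let $h_0$ be the network used in (i). The spaces $\mathcal S_{m,k}$ are nested along powers of two. So Step 1 and (\ref{lin}) apply to the pair $\widehat f_n$, $f_0=I_{m_0}h_0$ at resolution $\max(\widehat m,m_0)$. On the event above,
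\[\cR(\widehat f_n)\le2\cR(f_0)+\tfrac32\Big(J_n(h_0)+\lambda_nm_0^d-\lambda_n\widehat m^d+\lambda_n\max(\widehat m,m_0)^d+C\lambda_n\Big).\]
The right side is at most $Cn^{-2s/(2s+d)}(\log n)^5$. \qed

\subsection{Proof of Theorem \ref{t3}}
For (i), put
\[\varepsilon=n^{-1/(2+\kappa+\mu/\gamma)},\qquad m=\lceil\varepsilon^{-1/s}\rceil,\qquad q=\lceil\varepsilon^{-\mu/\gamma}\rceil,\qquad\lambda_n=C_0q(\log n)^3/n.\]
By (\ref{app}) and (\ref{fe}), the infimum in (\ref{oracle}) is at most $C\varepsilon^2(\log n)^{\nu+3}$. Also $q/n\le C\varepsilon^2$ and $m^{d+2}\bar\epsilon(q)\le C\varepsilon^{\mu-(d+2)/s}$. For the first two values of $\mu$, this gives $\Xi_n\le C\varepsilon^2$. If $\kappa=d/s$ and $\mu=2+2/s$, then $m^{d+2/\gamma}/n\le C\varepsilon^{2+2/\gamma}$, so $\Xi_n\le\mathcal U_n(m)\le C\varepsilon^2$.

For (ii), take $q=\lceil(\log n)^{3/\varrho}\rceil$ and $\varepsilon=n^{-1/(2+\kappa)}$. Then $m^{d+2}\bar\epsilon(q)\le\exp(C(\log n)^2-c(\log n)^3)$. This quantity and $m^{-s}$ are eventually smaller than any power of $1/n$. The result follows from Theorem \ref{t1}(a). \qed

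\subsection{Proof of Proposition \ref{p}}
We use sawtooth networks as in \cite{Tel}. On $[0,1]$, let
\[\Lambda(x)=2\sigma(x)-4\sigma(x-\tfrac12),\qquad w_1(x)=4\sigma(x)-8\sigma(x-\tfrac14)+8\sigma(x-\tfrac34).\]
For $m=2^l$, let $w_m$ be $w_1\circ\Lambda^{\circ l}$ applied to the first coordinate of $x$. The iterate $\Lambda^{\circ l}$ maps each interval $[i/m,(i+1)/m]$ affinely onto $[0,1]$. Hence $w_m$ is odd under $\pi_m$ and vanishes at the endpoints of these intervals. Moreover, $|w_m|\le1$, $\int|w_m|=1/2$ and $I_{4m}w_m=w_m$. It is a network of depth $l+1$ and width $3$, with parameters bounded by $8$.

\medskip\noindent(i) For $j\ge1$, let $T_j=2^{2^j}$ and $m_j=T_j^{\lceil\gamma\rceil}$. Let $Q_j$ be the set of points whose first coordinate lies in $(2^{-j},2^{1-j}]$. Take independent symmetric refresh chains with lifetimes $T_j$, and i.i.d.\ uniform inputs independent of them. Define
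\[Y_t=\zeta_{t,j}\,\mathrm{sign}\,w_{m_j}(X_t)\qquad\text{when }X_t\in Q_j.\]
Then $Y_t$ is a symmetric sign independent of $X_t$. By (\ref{refl}), Lemma \ref{l3} applies with $\delta_j=2^{-j}/m_j$. Both coefficients in that lemma are at most $\gamma^\gamma r^{-\gamma}$, so (A3) holds for all four choices of $\psi$.

Given $n$, let $j$ be the smallest index with $T_j\ge2n$. Then $T_j\le4n^2$, so $2^{-j}\ge c/\log n$ and $\log m_j\le C\log n$. The two functions
\[h_\pm=\pm(F\wedge1)\,w_{m_j}\ind_{Q_j}\]
belong to $\cH_n$ and have $\mathcal O(\log n)$ parameters. To see this, precede $w_{m_j}$ by one layer that clamps the first coordinate to $[2^{-j},2^{1-j}]$.

With probability at least $1/2$, chain $j$ is constant on $\{1,\dots,n\}$. On this event, one of the two functions satisfies $(Y_t-h_\pm(X_t))^2\le1-|h_\pm(X_t)|$ for all $t\le n$. By Hoeffding's inequality, and because $\lambda_n\log n=o(1/\log n)$, the minimum of (\ref{old}) is at most $1-c/\log n$ with probability at least $1/2-o(1)$. Since $(Y_t-h(X_t))^2\ge1-2|h(X_t)|$, this forces
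\[\frac1n\sum_{t=1}^n|\widetilde h_n(X_t)|\ge\frac c{\log n},\qquad\|\theta(\widetilde h_n)\|_{\mathrm{clip},\tau_n}\le\frac1{\lambda_n}.\]

By Lemma \ref{l2}, the networks that satisfy the second inequality have a $1/n$-net of cardinality at most $\exp(C(\log n)^2/\lambda_n)$. The inputs are i.i.d. Hoeffding's inequality and a union bound therefore show that, with probability $1-o(1)$, all these networks satisfy
\[\Big|\frac1n\sum_{t=1}^n|h(X_t)|-\int|h|\Big|\le\frac{C\log n}{\sqrt{n\lambda_n}}=o\Big(\frac1{\log n}\Big).\]
Hence $\cR(\widetilde h_n)\ge(\int|\widetilde h_n|)^2\ge c/(\log n)^2$ with probability at least $1/2-o(1)$.

\medskip\noindent(ii) Use the construction (\ref{dens}) with the single cell $Q_1=[0,1]^d$, and with $w=w_m$, $T=m^{2/\gamma}$ and $a=a_0$. Define $b$ and $\vartheta$ by the same formulas as before. Now $\delta_1=a_0/m$, so the $\kappa$-coefficients are again at most $a_0^2\gamma^\gamma r^{-\gamma}$. The bound on the total variation is unchanged. The regression functions are $\pm\vartheta w_m$, and the maximal risk is at least $c\vartheta^2\ge cm^{2/\gamma}/(n\log n)$.

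\medskip\noindent(iii) Let $(X_t)$ be a refresh chain on the two points $0$ and $e_1=(1,0,\dots,0)$, with lifetime $T=n^{1/(\gamma+1)}$ and $P(X_0=e_1)=p=a_0T^{-\gamma}=a_0T/n$. Let $Y_t=h^*(X_t)$ with $h^*(x)=\pm a_0\langle x,e_1\rangle$. By (\ref{chain}), the $\kappa$-coefficients are at most $4pe^{-r/T}\le4a_0\gamma^\gamma r^{-\gamma}$. So all the assumptions except (A4) hold if $a_0$ is small. The sample contains $e_1$ with probability at most $p(1+n/T)\le2a_0$. Otherwise it is the same under both signs. The maximal risk is therefore at least $(1-2a_0)a_0^2p\ge cn^{-\gamma/(\gamma+1)}$. \qed

\subsection{Proof of Theorem \ref{t4}}
The upper bound follows from (\ref{cal}), Jensen's inequality and Theorem \ref{t2}.

For the lower bound, use the functions $h_\omega$ of Section \ref{low} and uniform inputs. For any classifier, the excess risks on $Q_j$ under $\omega_j=\pm1$ add up to $\vartheta\int_{Q_j}|w|$. Assouad's lemma thus gives the bound $c\vartheta$ as soon as neighbouring laws are within $1/2$ in total variation.

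If $\gamma\ge1+2/d$, take i.i.d.\ observations and $\vartheta=cm^{-s}$. The Kullback divergence between neighbours is again at most $Cn\vartheta^2m^{-d}$.

Otherwise, keep $T$, $a$, $b$ and the chains of Section \ref{low}. Given the chains, let $Y_t=y$ with probability $(1+ya\zeta_{t,j}w(X_t))/2$ when $X_t\in Q_j$. The regression function is then $h_\omega$ with $\vartheta=ab$. Lemma \ref{l3} and (\ref{refl}) apply with the same $\delta_j=am^{-d-1}$. The law of the sample depends on $\omega$ only through the chains, so neighbouring laws are within $1/4$ in total variation.

In both cases $\vartheta\ge cm^{-s}\ge cn^{-\alpha/2}$. \qed

\begin{thebibliography}{99}\small
\bibitem{AK} P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702.
\bibitem{ABD} P. Ango Nze, P. B\"uhlmann and P. Doukhan. Weak dependence beyond mixing and asymptotics for nonparametric regression. \emph{Ann. Statist.} 30 (2002), 397--430.
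\bibitem{BKL} P. Bastian, T. Kutta and S. Langer. Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.
\bibitem{Bradley} R. C. Bradley. Approximation theorems for strongly mixing random variables. \emph{Michigan Math. J.} 30 (1983), 69--81.
\bibitem{Brown} C. Brown. Statistical properties of deep neural networks with dependent data. arXiv:2410.11113.
\bibitem{DM} N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\bibitem{Ded} J. Dedecker, P. Doukhan, G. Lang, J. R. Le\'on, S. Louhichi and C. Prieur. \emph{Weak Dependence: With Examples and Applications}. Springer, 2007.
\bibitem{DP} H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10 (1982), 689--701.
\bibitem{DL} P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.} 84 (1999), 313--342.
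\bibitem{HLMH} L. Halgryn, S. Langer, J. M. Meylahn and E. M. Hahn. Beyond the independence assumption: finite-sample guarantees for deep Q-learning under $\tau$-mixing. arXiv:2605.06373.
\bibitem{KW} W. Kengne and M. Wade. Sparse-penalized deep neural networks estimator under weak dependence. arXiv:2303.01406 (version of March 2023).
\bibitem{KWloss} W. Kengne and M. Wade. Penalized deep neural networks estimator with general loss functions under weak dependence. arXiv:2305.06230.
\bibitem{KWrob} W. Kengne and M. Wade. Robust deep learning from weakly dependent data. arXiv:2405.05081.
\bibitem{KWmix} W. Kengne and M. Wade. Deep learning from strongly mixing observations: sparse-penalized regularization and minimax optimality. arXiv:2406.08321.
\bibitem{KWgen} W. Kengne and M. Wade. A general framework for deep learning. arXiv:2512.23425.
\bibitem{KFK} D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31 (2025).
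\bibitem{OK} I. Ohn and Y. Kim. Nonconvex sparse regularization for deep neural networks and its optimality. \emph{Neural Comput.} 34 (2022), 476--517.
\bibitem{Pisier} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49 (2012), 237--323.
\bibitem{RW} N. Ragache and O. Wintenberger. Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48 (2020), 1875--1897.
\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10 (1982), 1040--1053.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{Conference on Learning Theory} (2016), 1517--1539.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
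\end{thebibliography}
\end{document}
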